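# Second-order asymptotics of estimators for structured covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators for a linearly structured covariance matrix are known to behave, to first order, like the projection of a random matrix of radial type. We show that such a description holds one order further, and for every closed cone of covariance matrices. At elliptical distributions, a structured M- or S-estimator is within $K/n$ in total variation of an explicit projection of the corresponding unstructured estimator. The projection involves four scalars. The constant $K$ does not depend on the structure, which may have a boundary or singular points and need not have a tangent cone. We also show that, unless the weights are those of the normal likelihood, no projection of any random matrix with respect to any smooth divergence between shapes has a uniform error $o(1/n)$. Finally, we treat scale invariant mappings and transfer exact normal theory, with error $O(1/n)$, to maximum likelihood estimators at Student distributions.

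## 1 Introduction

Models for repeated measurements, longitudinal data and latent factors restrict the covariance matrix of the observations to a prescribed set. In the simplest cases this set is an open piece of a linear space. Often it has a boundary, because variances cannot be negative, or singular points, as in factor analysis. Many questions about an estimator, such as how often it sets a variance component to zero, concern exactly these parts of the set.

For an unstructured $k\times k$ matrix $\Sigma$ and elliptical data, an affine equivariant estimator $C_n$ typically satisfies $\sqrt n(C_n-\Sigma)\to N$ in distribution. Here $N$ is normal and of *radial type*: the law of $\Sigma^{-1/2}N\Sigma^{-1/2}$ is invariant under orthogonal conjugation. By Tyler [20], the variance of $N$ is then fixed by two scalars $\sigma_1$ and $\sigma_2$.

For a linear structure $\mathrm{vec}(\Sigma)=\mathbf L\theta$, Lopuhaä [12, Theorems 1 and 2] proves that a solution $V_n$ of a general class of estimating equations is asymptotically the projection $\Pi_L$ of such a matrix on the structure. Its limiting variance is
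$$
2\sigma_1\mathbf L\big(\mathbf L^T(\Sigma^{-1}\otimes\Sigma^{-1})\mathbf L\big)^{-1}\mathbf L^T+\sigma_2\,\mathrm{vec}(\Sigma)\mathrm{vec}(\Sigma)^T. \tag{1.1}
$$
A later version of [12] allows differentiable structures. See also Shapiro and Browne [19], and [13, 14] for MM- and S-estimators. At boundary and singular points one projects on a tangent cone, as in Chernoff [5] and Geyer [9], or on a more general limit set, as in Cox [6].

These are statements about weak convergence. Error bounds for Gaussian approximations of M-estimators are given by Shao and Zhang [18] and by Imaizumi and Otsu [10], the latter also in total variation for finite, well separated parameter sets. Because of skewness, the error of a Gaussian approximation is in general at least of order $n^{-1/2}$. The Edgeworth expansions of Bhattacharya and Ghosh [2] are more accurate, but concern an interior point of a fixed smooth model.

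Our first objective is a projection theorem with error $O(1/n)$ that asks no regularity of the structure. Theorem 2 gives an explicit projection $\Pi_{\mathcal M}$ such that
$$
\sup_{\mathcal M}\ d_{TV}\big(V_n,\Pi_{\mathcal M}(C_n)\big)\le K/n. \tag{1.2}
$$
Here $d_{TV}$ is the total variation distance between the laws, and $\mathcal M$ runs over all closed cones containing $\Sigma$. To our knowledge, no approximation of this accuracy was available uniformly over such structures. We need somewhat more smoothness than [12], and all moments of the design and the scores. For bounded scores the errors need no moments. As in [12], consistency enters as a hypothesis, and we verify it for the main examples.

A second objective is to find where the description by projections ends. Theorem 3 shows that for robust estimators the order $1/n$ cannot be improved by another random matrix or another smooth divergence between shapes.

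A final objective concerns scale invariant mappings, whose first-order behavior depends only on $\sigma_1$; see Tyler [21] and [12, Theorem 3]. In multivariate regression, three further scalars suffice at the next order. For maximum likelihood one suffices, and for $k=2$ none is needed.

The difficulty in (1.2) is that the Hessian of the criterion fluctuates at order $n^{-1/2}$, so that the estimator projects in a random metric. In smooth likelihood models it is familiar that this fluctuation matters only at order $1/n$; compare Efron [8] and McCullagh [16]. On an arbitrary closed set the minimizer has no Taylor expansion. We use instead that the probability of selecting a given point is log-concave in the fluctuation. This consequence of Prékopa's theorem [17] is known in discrete choice theory, see Caplin and Nalebuff [4]. Here it bounds a total variation distance by a *squared* Hellinger distance.

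Section 2 treats randomly perturbed projections. Section 3 contains the main theorem, examples and the lower bound. Section 4 deals with scale invariant mappings, and Section 5 applies the results to maximum likelihood. The proofs are in the appendix.

## 2 Perturbed projection of a random matrix of radial type

Fix $k\ge2$ and $\Sigma\in\mathrm{PDS}(k)$, the positive definite symmetric matrices. Let $\mathbb S_0$ be the space of symmetric matrices with trace zero, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$. We write $|\cdot|$ for Euclidean norms. Each $W\in\mathrm{PDS}(k)$ has a unique representation
$$
W=\Sigma^{1/2}\exp\{s(W)I_k+A(W)\}\Sigma^{1/2},
$$
with *scale* $s(W)\in\mathbb R$ and *shape* $A(W)\in\mathbb S_0$.

A *structure* is a relatively closed set $\mathcal M\subset\mathrm{PDS}(k)$ that contains $\Sigma$ and is closed under multiplication by positive scalars. Its set of shapes $A(\mathcal M)$ can be any closed subset of $\mathbb S_0$ that contains $0$.

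Let $\tau_1,\dots,\tau_4$ be scalars and let $\delta>0$ be small. For $C\in\mathrm{PDS}(k)$ write $\Delta=A(W)-A(C)$. We define $\Pi_{\mathcal M}(C)$ as the matrix $W\in\mathcal M$ whose shape minimizes
$$
\mathrm{tr}(\Delta^2)+\tau_1\mathrm{tr}(\Delta^3)+\tau_2\mathrm{tr}\{A(C)\Delta^2\} \tag{2.1}
$$
subject to $|A(W)|\le\delta$, and whose scale is
$$
s(W)=s(C)+\tau_3\mathrm{tr}(\Delta^2)+\tau_4\mathrm{tr}\{A(C)\Delta\}. \tag{2.2}
$$
Ties are broken by any measurable rule based on $A(C)$. For a linear structure, the derivative of $\Pi_{\mathcal M}$ at $\Sigma$ is the projection $\Pi_L$ of [12].

A normal matrix of radial type can be written as $\Sigma^{1/2}(Y+TI_k)\Sigma^{1/2}$ with $Y\in\mathbb S_0$. We study its projection when the metric is disturbed by a further random vector $H$. Write $u=(y,t,h)\in\mathbb S_0\times\mathbb R\times\mathbb R^l$. Let $R_1(x,u)$ and $R_2(x,u)$ be real polynomials in $x\in\mathbb S_0$ and $u$ that are affine in $u$. For compact $F\subset\mathbb S_0$ and $\epsilon>0$, put
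$$
\Xi(u)=\big(x,\ t+\epsilon R_2(x,u)\big),\qquad x\in\mathop{\rm argmin}_{x'\in F}\Big\{\tfrac12|x'-y|^2+\epsilon R_1(x',u)\Big\}. \tag{2.3}
$$

**Theorem 1.** *Let $\varphi$ be a nonsingular centered normal density under which $h$ is independent of $(y,t)$, let $e$ be a polynomial, and let $K_0>0$. For every sufficiently small $\kappa>0$ there is a constant $K$ with the following property. Suppose that $0<\epsilon\le1$, and that the law of $(Y,T,H)$ differs from the signed measure $(1+\epsilon e)\varphi$ by at most $K_0\epsilon^2$ on every Borel set. Then, for every compact $F$ with $0\in F\subset\{|x|\le\epsilon^{-\kappa}\}$,*
$$
d_{TV}\big(\Xi(Y,T,H),\ \Xi(Y,T,0)\big)\le K\epsilon^2.
$$

Thus $H$ changes the criterion by an amount of order $\epsilon$, but changes the law of the projection only by $O(\epsilon^2)$, whatever the geometry of $F$.

## 3 Projections of unstructured estimators

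Let $(\mathbf y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$
\mathbf y_i=X_i\beta_0+\Sigma^{1/2}z_i.
$$
Here $X_i$ is a $k\times q$ matrix, and $z_i$ is independent of $X_i$ with density $g(|z|^2)$ on $\mathbb R^k$. Write $\mathbf r_i=\mathbf y_i-X_i\beta$ and $d_i^2=d_i^2(\beta,V)=\mathbf r_i^TV^{-1}\mathbf r_i$.

The estimating equations of [12] involve three weight functions $w_1,w_2,w_3$. Define $\rho$ and $\chi$ by
$$
\rho'(t)=w_2(\sqrt t),\qquad \chi(t)=t\,w_2(\sqrt t)-k\,w_3(\sqrt t).
$$
We call $(\beta,V)\in\mathbb R^q\times\mathcal M$ a *$\delta$-solution on $\mathcal M$* if $|\beta-\beta_0|$, $|s(V)|$ and $|A(V)|$ are at most $\delta$, and
$$
\sum_{i=1}^nw_1(d_i)X_i^TV^{-1}\mathbf r_i=0,\qquad \sum_{i=1}^n\chi(d_i^2)=0, \tag{3.1}
$$
$$
\sum_{i=1}^n\rho\big(d_i^2(\beta,V)\big)\le\sum_{i=1}^n\rho\big(d_i^2(\beta,W)\big)\quad\text{for all }W\in\mathcal M\text{ with }s(W)=s(V),\ |A(W)|\le\delta. \tag{3.2}
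$$
For a linear structure, (3.1) and the first-order condition for (3.2) are the estimating equations of [12].

We use the following conditions.

- **(C1)** The functions $w_1(|z|)z$, $w_2(|z|)zz^T$ and $w_3(|z|)$ have locally Lipschitz first derivatives, and are $C^3$ outside finitely many spheres around $0$. For some $\mu\ge0$, their derivatives of order $j=0,1,2$ are $O((1+|z|)^{\mu-j})$. All moments of $|z|^\mu$ and $|X|$ are finite.
- **(C2)** The function $g$ is positive and continuous. The expectations of $w_1(d)X^TV^{-1}\mathbf r$, $w_2(d)\mathbf r\mathbf r^T$ and $w_3(d)$ are $C^3$ in $(\beta,V)$ near $(\beta_0,\Sigma)$.
- **(C3)** $\mathbb E\chi(|z|^2)=0$, the matrix $\mathbb E[X^TX]$ is nonsingular, and $\alpha\ne0$, $\gamma_0\ne0$, $\gamma_1>0$.

To define the constants, put $k_2=k(k+2)$, $k_3=k(k+2)(k+4)$, and
$$
a_j=|z|^{2j}\rho^{(j)}(|z|^2),\qquad c_j=|z|^{2j}\chi^{(j)}(|z|^2).
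$$
Then $\alpha=\mathbb E[w_1(|z|)+|z|w_1'(|z|)/k]$, $\gamma_0=\mathbb Ec_1$, and
$$
\gamma_1=\mathbb E\Big[\frac{a_1}k+\frac{2a_2}{k_2}\Big],\qquad \sigma_1=\frac{\mathbb Ea_1^2}{k_2\gamma_1^2},\qquad \lambda=1+\frac{4\,\mathbb E[a_1a_2]}{(k+4)\,\mathbb Ea_1^2}.
$$
The scalars $\gamma_1$ and $\sigma_1$ are those of [12]. The sign of $\gamma_1$ is a normalization, since changing the signs of $w_2$ and $w_3$ does not affect the estimating equations. In (2.1) and (2.2) we take
$$
\begin{aligned}
\tau_1&=-\frac1{3\gamma_1}\mathbb E\Big[\frac{a_1}k+\frac{6a_2}{k_2}+\frac{8a_3}{k_3}\Big],&\qquad \tau_2&=\lambda+3\tau_1,\\
\tau_3&=\frac1{2\gamma_0}\mathbb E\Big[\frac{c_1}k+\frac{2c_2}{k_2}\Big],& \tau_4&=2\tau_3-\frac{\gamma_1\mathbb E[a_1c_1]}{\gamma_0\,\mathbb Ea_1^2}.
\end{aligned} \tag{3.3}
$$

Let $(\beta_n,V_n)$ be an estimator for the structure $\mathcal M$, and let $(\tilde\beta_n,C_n)$ be an estimator for the structure $\mathrm{PDS}(k)$. Let $\pi_n$ be the sum of the probabilities that they fail to be $\delta$-solutions on these structures.

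**Theorem 2.** *Suppose that (C1)–(C3) hold and that $\delta>0$ is sufficiently small. There is a constant $K$, depending only on $\delta$, the weights and the distribution of $(\mathbf y,X)$, such that for every $n$ and every structure $\mathcal M$,*
$$
d_{TV}\big(V_n,\ \Pi_{\mathcal M}(C_n)\big)\le\frac Kn+\pi_n.
$$

**Remark 3.1.** The bound passes to every measurable function of $V_n$, such as variance components, ranks or eigenvectors. For a linear or $C^2$ structure and small $\delta$, a root of the equations of [12] within the $\delta$-neighborhood is a $\delta$-solution, outside an event of probability $O(n^{-2})$; see Appendix C. Linearizing $\Pi_{\mathcal M}$ then gives back (1.1).

### 3.1 Examples

The claims in these examples are verified in Appendix C.

**Example 1** (Normal likelihood). Let $(\beta_n,V_n)$ minimize $n^{-1}\sum d_i^2+\log\det V$ over $\mathbb R^q\times\mathcal M$, so that $w_1=w_2=w_3=1$. Suppose that $z$ is standard normal, that $X$ has all moments, and that $\mathbb E[X^TX]$ is nonsingular. Then $\sup_{\mathcal M}\pi_n=O(n^{-2})$, $\sigma_1=\lambda=1$, and
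$$
(\tau_1,\tau_2,\tau_3,\tau_4)=\Big(-\frac13,\ 0,\ \frac1{2k},\ 0\Big).
$$

**Example 2** (M-estimators). A minimizer of $n^{-1}\sum\rho(d_i^2)+\log\det V$ over $\mathbb R^q\times\mathcal M$ satisfies (3.1) and (3.2) with $w_1=w_2$ and $w_3=1$. Maximum likelihood corresponds to $\rho=-2\log g$, and then $\tau_1=-\lambda/3$ and $\tau_2=\tau_4=0$. For maximum likelihood at the Student distribution with $\nu\ge1$ degrees of freedom and $X=I_k$, conditions (C1)–(C3) hold, $\sup_{\mathcal M}\pi_n=O(n^{-2})$, and
$$
\sigma_1=\frac{\nu+k+2}{\nu+k},\qquad\lambda=\frac{\nu+k}{\nu+k+4}. \tag{3.4}
$$

**Example 3** (S-estimators). Let $\rho_B$ be Tukey's biweight and $b_0=\mathbb E\rho_B(|z|)$. Minimize $\det V$ over $\mathbb R^q\times\mathcal M$ subject to $n^{-1}\sum\rho_B(d_i)\le b_0$. The weights are $w_1(d)=\rho_B'(d)/d$, $w_2=kw_1$, and $w_3(d)=\rho_B'(d)d-\rho_B(d)+b_0$. Let $X$ be as in Example 1. Suppose that $g$ is strictly decreasing and that $g(|z|^2)$ has bounded continuous derivatives up to order three, as is true for normal and Student distributions. Then (C1)–(C3) hold with $\mu=0$, and $\sup_{\mathcal M}\pi_n$ is exponentially small.

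### 3.2 The order $1/n$ cannot be improved

Let $\mathcal B=\{A\in\mathbb S_0:|A|\le\delta\}$. A *divergence* is a $C^2$ function $D:\mathcal B\times\mathcal B\to[0,\infty)$ that vanishes exactly on the diagonal and has there a positive definite Hessian in its first argument. An example is (2.1). For $Y\in\mathcal B$, let $\Pi^D_{\mathcal M}(Y)$ minimize $D(\cdot,Y)$ over $A(\mathcal M)\cap\mathcal B$.

**Theorem 3.** *Under the conditions of Theorem 2, let $V_n$ be an M- or S-estimator defined by minimization as in Example 2 or 3. Suppose that $\sup_{\mathcal M}\pi_n=o(1/n)$ and that $w_2$ is not constant on $(0,\infty)$. Then*
$$
\liminf_{n\to\infty}\ n\,\inf_{D,Y}\ \sup_{\mathcal M}\ d_{TV}\big(A(V_n),\ \Pi^D_{\mathcal M}(Y)\big)>0,
$$
*where the infimum is over all divergences $D$ and all random elements $Y$ of $\mathcal B$.*

The condition on $w_2$ is needed. In Example 1 with $X=I_k$, the shape of $V_n$ is exactly the projection of the shape of the sample covariance for $D(A,Y)=\mathrm{tr}(e^{-A}e^Y)-k$.

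## 4 Homogeneous mappings of order zero

A mapping $\Gamma$ on $\mathrm{PDS}(k)$ is homogeneous of order zero if $\Gamma(aV)=\Gamma(V)$ for all $a>0$. For such mappings we can replace $C_n$ by an explicit matrix of radial type. Let $G$ be a centered normal element of $\mathbb S_0$ with covariance $2\sigma_1$ times the identity, and put
$$
N_n=\Sigma^{1/2}\exp\Big(\frac G{\sqrt n}+\tau_5\frac{G^2}n\Big)\Sigma^{1/2},\qquad \tau_5=\frac32\tau_1-\tau_2+\frac{\mathbb Ea_1^3}{3k_3\sigma_1^2\gamma_1^3}.
$$

**Theorem 4.** *Under the conditions of Theorem 2, suppose that $X=\mathbf x^T\otimes I_k$, as in the multivariate regression and location models. Then, for all $n$, all structures $\mathcal M$ and all measurable $\Gamma$ that are homogeneous of order zero,*
$$
d_{TV}\big(\Gamma(V_n),\ \Gamma(\Pi_{\mathcal M}(N_n))\big)\le\frac Kn+\pi_n.
$$

No differentiability of $\Gamma$ is required. The approximating law depends on $g$ and the weights only through $\sigma_1,\tau_1,\tau_2,\tau_5$.

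**Example 4** (Bivariate data). For $k=2$, the square of an element of $\mathbb S_0$ is a multiple of $I_2$, so that $\tau_1,\tau_2,\tau_5$ drop out. The effective sample size $n/\sigma_1$ then determines the law of the shape up to $O(1/n)$, for every structure.

## 5 Application

Consider maximum likelihood in the location model $X=I_k$. Transforming the data and the structure together, we may take $\Sigma=I_k$. To first order, the shape of $V_n$ behaves as it would for $n/\sigma_1$ normal observations. A matrix power makes this comparison correct to second order.

**Corollary 1.** *Let $V_n$ be the maximum likelihood estimator on $\mathcal M$, and suppose that (C1) and (C2) hold and $\lambda\ne0$. Let $V'$ be the normal maximum likelihood estimator on the structure $\{W^\lambda:W\in\mathcal M\}$, computed from $n'=\lfloor n/(\lambda^2\sigma_1)\rfloor$ observations from $N_k(\beta_0,I_k)$. Then, for all large $n$, all $\mathcal M$, and all $\Gamma$ as in Theorem 4,*
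$$
d_{TV}\big(\Gamma(V_n^\lambda),\ \Gamma(V')\big)\le\frac Kn+\pi_n.
$$

As an illustration, take the random intercept structure $V=\theta_1I_k+\theta_2\mathbf 1\mathbf 1^T$ with $\theta_2\ge0$, and let $\Gamma(V)=1+k\theta_2/\theta_1$ be the ratio of its two eigenvalues. After standardization and taking powers, the constraint says that this ratio is at least $\Gamma(\Sigma)^{-\lambda}$. The normal estimator of the ratio is the maximum of this bound and a variable $\mathsf F$ with the $F$ distribution on $n'-1$ and $(k-1)(n'-1)$ degrees of freedom. Hence, at the Student distribution with $\nu\ge1$ and with the values in (3.4),
$$
d_{TV}\Big(\Gamma(V_n),\ \max\{1,\ \Gamma(\Sigma)\,\mathsf F^{1/\lambda}\}\Big)\le\frac Kn,
$$
where $K$ depends only on $k$ and $\nu$. This holds uniformly on, near and away from the boundary $\theta_2=0$. In particular, it gives the probability of a zero estimate for $\theta_2$.

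## A Proofs

The constants $K,N$ may change from line to line, but never depend on $\epsilon$, $n$, $F$ or $\mathcal M$. The upper bounds are trivial when $\epsilon$ stays away from zero, so we take $\epsilon$ small.

Put $L=\epsilon^{-\kappa}$ and let $1\le\eta\le L$. Consider functions whose arguments range over balls of radius $O(L)$. Such a function is $O_i(\epsilon^j)$ if it is $C^i$, and it and its derivatives up to order $i$ are bounded by
$$
K\epsilon^j(\eta+\text{sum of the norms of its arguments})^N.
$$
Only finitely many bounds of this type occur, and their exponents do not depend on $\kappa$ or $\eta$. We take $\kappa$ so small that those with $j\ge1$ are at most $L^{-3}$.

The first lemma compares two minimizers by shrinking each cell of the first towards its site. This resembles the displacement interpolation of McCann [15].

**Lemma 1.** *Let $j\in\{1,2\}$ and let $F\subset\mathbb S_0$ be compact, with $0\in F\subset\{|x|\le L\}$. Let $Z$ be a normal vector with values $v=(v_1,v_2)$, where $v_1\in\mathbb S_0$. Suppose that $|\mathbb EZ|\le\eta$, and that its covariance matrix and the inverse of that matrix have norm at most $K$. For $|x|,|v|\le L$ let*
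$$
G(x,v)=(G_1,G_2)=(v_1-x,\ v_2)+O_2(\epsilon),\qquad r(x,v)=(r_1,r_2)=O_1(\epsilon^j),
$$
*where $G_1=-\nabla_xQ$. Put $\Xi_G(v)=(x,G_2(x,v))$, where $x$ minimizes $Q(\cdot,v)$ over $F$. Call $x'\in F$ admissible at $v$ if, for all $x\in F$,*
$$
Q(x',v)+\langle r_1(x',v),x-x'\rangle\le Q(x,v)+K\epsilon^j(\eta+|x|+|x'|+|v|)^N|x-x'|^2. \tag{A.1}
$$
*Let $\hat\Xi=(\hat x,\hat t)$ be random. Suppose that, outside an event of probability $\pi$, whenever $|Z|\le L$ the point $\hat x$ is admissible at $Z$ and $\hat t=(G_2+r_2)(\hat x,Z)$. Then there are constants $K',N'$ such that, for all Borel sets $B$,*
$$
\mathbb P(\hat\Xi\in B)+\pi\ \ge\ \mathbb E\Big[\big\{1-K'\epsilon^j(\eta+|Z|)^{N'}\big\}_+\,1_B(\Xi_G(Z))\Big]. \tag{A.2}
$$
*In particular, $d_{TV}(\hat\Xi,\Xi_G(Z))\le K\epsilon^j\eta^{N'}+\pi$, however $\Xi_G$ is defined for $|v|>L$.*

*Proof.* Normalize $Q(0,v)=0$. The function $v\mapsto\min_FQ(\cdot,v)$ is Lipschitz. Where it is differentiable, all minimizers $x$ have the same value of $\nabla_{v_1}Q(x,v)$. This gradient is injective in $x$, because its derivative is close to minus the identity. Hence the minimizer is unique for almost all $v$.

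Let $m=\eta+|v|$. Taking $x=0$ in (A.1) gives
$$
\tfrac12|x'|^2\le(|v_1|+2L^{-3})|x'|+L^{-3}|x'|^2.
$$
So admissible points, and likewise minimizers, have norm at most $3m$.

Use the same $K,N$ for $r$ and (A.1), and put $\varsigma(v)=9K\epsilon^j(11m)^N=O(L^{-3})$. For $|v|\le L-1$ and $|x|\le3m$, define $v'=T_x(v)$ by
$$
(G+r)(x,v')=\big((1-\varsigma)G_1(x,v),\ G_2(x,v)\big). \tag{A.3}
$$
The right side differs from $(G+r)(x,v)$ by at most $5\varsigma m$. As functions of $v'$ and $v$ respectively, both sides differ from the identity by a map with Lipschitz constant less than $1/2$. By the contraction principle, $T_x(v)$ is well defined, continuous in $(x,v)$ and injective in $v$, with $|v'-v|\le10\varsigma m\le1$. Differentiating (A.3), for $v\ne0$, gives $T_x'(v)=I+O(\varsigma m)$.

We claim that if $x$ is a minimizer at $v$, then $x$ is the only admissible point at $v'$. For $x'=x+\Delta\in F$ put
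$$
\Theta(v)=Q(x',v)-Q(x,v)+\langle G_1(x,v),\Delta\rangle.
$$
Minimality gives $\langle G_1(x,v),\Delta\rangle\le\Theta(v)$. Taylor's formula gives $\Theta(v)\ge|\Delta|^2/3$ and
$$
|\Theta(v')-\Theta(v)|\le L^{-3}|v'-v||\Delta|^2\le\varsigma|\Delta|^2/12.
$$
Therefore, by (A.3),
$$
Q(x',v')-Q(x,v')-\langle r_1(x,v'),\Delta\rangle=\Theta(v')-(1-\varsigma)\langle G_1(x,v),\Delta\rangle\ge\tfrac14\varsigma|\Delta|^2.
$$
Thus $x$ is admissible at $v'$. If $x'$ is admissible too, then $\eta+|x|+|x'|+|v'|\le11m$. By (A.1) and the Lipschitz bound on $r_1$, the left side is then at most $\frac29\varsigma|\Delta|^2$. So $\Delta=0$, which proves the claim.

Write $T(v)=T_{x(v)}(v)$, where $x(v)$ is the minimizer. If $F$ is finite, the claim shows that the cells $\{v:x(v)=x\}$ have disjoint images under $T$. On each cell, the Jacobian times the ratio of the densities of $Z$ at $T(v)$ and $v$ is at least $1-K\varsigma m^2$. Let $\mathsf w(v)$ be the weight in (A.2), with $N'\ge\max(N+2,2/\kappa)$ and $K'$ large. It vanishes for $|v|>L-1$. Changing variables on each cell gives
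$$
\mathbb E[\mathsf w(Z)f(T(Z))]\le\mathbb Ef(Z)\qquad\text{for all }f\ge0. \tag{A.4}
$$

For general $F$, take increasing finite subsets that contain $0$ and have dense union. Their minimizers converge wherever $x(v)$ is unique. So (A.4) holds for bounded continuous $f\ge0$, and hence for all Borel $f\ge0$.

Finally, let $C$ be a compact set of points $v$ with $|v|\le L-1$, a unique minimizer, and $\Xi_G(v)\in B$. Then $T$ is continuous on $C$. By the claim and (A.3), $Z\in T(C)$ implies $\hat\Xi\in B$ outside the exceptional event. Apply (A.4) to the indicator of $T(C)$ and take the supremum over $C$. ∎

**Proof of Theorem 1.** Up to a term that does not involve $x$, the criterion in (2.3) is affine in $y$, with a slope that is injective in $x$ on $\{|x|\le L\}$. As in Lemma 1, for every $(t,h)$ the minimizer is unique for almost all $y$.

First let $(Y,T,H)$ have density $\varphi$, and let $F$ be finite. For $x\in F$, let $C_x$ be the set of $u$ at which $x$ is a minimizer. It is an intersection of half-spaces. The equation $s=t+\epsilon R_2(x,y,t,h)$ has an affine solution $t=t_x(y,s,h)$, with constant slope $\partial_st_x>0$. With $\varphi_0$ the density of $(Y,T)$, the vector $\Xi(Y,T,h)$ therefore has density
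$$
f_h(x,s)=\partial_st_x\int\varphi_0\big(y,t_x(y,s,h)\big)\,1_{C_x}\big(y,t_x(y,s,h),h\big)\,dy
$$
with respect to counting measure times Lebesgue measure.

The integrand is log-concave in $(y,h)$. By Prékopa's theorem [17], integrating out some variables of a log-concave function leaves a log-concave function. Hence $f_0\ge\sqrt{f_hf_{-h}}$, and
$$
\int\Big(\frac{f_h+f_{-h}}2-f_0\Big)_+\le\frac12\int\big(\sqrt{f_h}-\sqrt{f_{-h}}\big)^2. \tag{A.5}
$$

Let $\eta=1+|h|\le L$. Apply Lemma 1 with $j=1$, $Z=(Y,T)$, and
$$
G=(y-x-\epsilon\nabla_xR_1,\ t+\epsilon R_2)
$$
evaluated at $h$. Let $G+r$ be the same expression at $-h$. The minimizer for $-h$ is admissible by Taylor's formula, so $\pi=0$.

Let $\bar D$ be the conditional expectation of $\min\{1,K'\epsilon(\eta+|Z|)^{N'}\}$ given $\Xi(Y,T,h)$, as a function of $(x,s)$. Then (A.2) says that $f_{-h}\ge(1-\bar D)f_h$. By Jensen's inequality,
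$$
\int\big(\sqrt{f_h}-\sqrt{f_{-h}}\big)_+^2\le\int f_h\bar D^2\le K\epsilon^2\eta^{2N'}.
$$
The same holds with $h$ and $-h$ interchanged. Now average (A.5) over the symmetric law of $H$, using $\mathbb P(1+|H|>L)=O(\epsilon^2)$. This proves the bound under $\varphi$ for finite $F$. It extends to compact $F$ by the approximation used in Lemma 1, since total variation is lower semicontinuous under weak convergence.

It remains to treat the term $\epsilon e\varphi$. For a Borel set $B$ let
$$
f(u)=1_B(\Xi(y,t,h))-1_B(\Xi(y,t,0)).
$$
We must show that $|\int fe\varphi|\le K\epsilon$. Write $\varphi=\varphi_1*\varphi_1$, with $\varphi_1$ normal. Also write $e\varphi=\mathcal D\varphi$, where $\mathcal D$ is a differential operator with constant coefficients. Then
$$
\int fe\varphi=\int\mathcal D\varphi_1(a)\Big\{\int f(u)\varphi_1(u-a)\,du\Big\}da.
$$
In the inner integral, condition on $h$ and apply Lemma 1 with $j=1$ and $\eta=1+|a|+|h|$, now comparing $h$ with $0$. This gives the bound $K\epsilon\eta^{N'}$, which is trivially true when $\eta>L$. So the inner integral is at most $K\epsilon(1+|a|)^{N'}$ in absolute value, and the theorem follows. ∎

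We also need two standard facts about Edgeworth expansions.

**Lemma 2.** *(i) Let $f_1,f_2,\dots$ be independent and identically distributed centered vectors, with finite fourth moments and nonsingular covariance. Suppose that the law of some partial sum has a nonzero absolutely continuous component. Let $\varphi$ be the centered normal density with the same covariance, and let $\epsilon=n^{-1/2}$. Then the law of $\epsilon\sum_{i\le n}f_i$ is within $O(\epsilon^2)$ in variation of $(1+\epsilon e)\varphi$, where $e\varphi=-\frac16\mathbb E\langle f_1,\nabla\rangle^3\varphi$.*

*(ii) Suppose that the law of $U$ is within $O(\epsilon^2)$ of $(1+\epsilon e)\varphi$, and let $p$ be a polynomial map. Then the law of $U+\epsilon p(U)$ is within $O(\epsilon^2)$ of $(1+\epsilon e)\varphi-\epsilon\,\mathrm{div}(p\varphi)$.*

*Proof.* Part (i) is the case $s=4$ of [3, Theorem 19.5]. For (ii), which is as in [2], restrict to the ball of radius $\log(1/\epsilon)$. Its complement has mass $O(\epsilon^2)$. On the ball the map is a diffeomorphism, and Taylor expansion of the transformed density gives the result. ∎

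**Proof of Theorem 2.** Let $\epsilon=n^{-1/2}$. We call an event *negligible* if its probability is $O(n^{-2})$, uniformly in $\mathcal M$.

*Step 1: localization.* Replacing $(\mathbf y_i,X_i)$ by $(z_i,\Sigma^{-1/2}X_i)$, we may take $\beta_0=0$ and $\Sigma=I_k$. Use the parameter $\xi=(A,s,\beta)$, where $V=e^{sI_k+A}$. Define $\psi=(\psi_A,\psi_s,\psi_\beta)$ by
$$
\psi_A=-\frac{\nabla_A\,\rho(d^2)}{\gamma_1},\qquad\psi_s=\frac{\chi(d^2)}{\gamma_0},\qquad\psi_\beta=\big(\alpha\,\mathbb E[X^TX]\big)^{-1}w_1(d)X^TV^{-1}\mathbf r.
$$
These are linear in the functions of (C1) evaluated at $V^{-1/2}\mathbf r$, with coefficients that are smooth in $\xi$. Near $\xi=0$, therefore, $\psi$, $\psi'$ and the Lipschitz constant of $\psi'$ have a bound with all moments finite. The function $\Lambda=\mathbb E\psi$ is $C^3$, with $\Lambda(0)=0$ and $\Lambda'(0)=-I$; see Appendix B.

Write $\vartheta=\sqrt n\,\xi=(x,b)$, where $x=\sqrt nA$ and $b=\sqrt n(s,\beta)$. Put
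$$
\Psi(\vartheta)=\epsilon\sum_{i=1}^n\psi(z_i,X_i;\epsilon\vartheta),\qquad S=\Psi(0),\qquad J=\sqrt n\,(\Psi'(0)+I).
$$
For small $\delta$, outside a negligible event, $|S|\le L/15$ and $\|\Psi'+I\|\le1/10$ whenever $|A|,|s|,|\beta|\le\delta$.

For a $\delta$-solution, (3.1) then gives $|b|\le|S|+|\vartheta|/10$. Comparison with the shape $0$ in (3.2) gives $\int_0^1\langle\Psi_A(ax,b),x\rangle\,da\ge0$, so that $|x|\le2|S|+|\vartheta|/5$. Hence $|\vartheta|\le5|S|\le L/3$.

Moreover, $\Psi$ has exactly one zero $\tilde\vartheta$ in this region, and it is the only $\delta$-solution on $\mathrm{PDS}(k)$. Let $\tilde x,\tilde s$ be its shape and scale components. The criterion (2.1) lies between $|\Delta|^2/2$ and $2|\Delta|^2$, so the rescaled shape of the projection has norm at most $3|\tilde x|\le L$. Both minimizations may thus be restricted to
$$
F=\{x\in\sqrt n\,A(\mathcal M):|x|\le L\}.
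$$

*Step 2: a vector of sums.* Consider the linear span of the entries of $\psi$ and the centered entries of $\psi_A'$ and $\psi_s'$, all at $\xi=0$. Each of these entries is either odd in $z$ or a centered function of $z$ alone. So each has conditional mean zero given $X$.

By (C3), the uncorrelated vectors $\psi_A$ and $\psi_s$ have nonsingular covariances. Complete them to a basis $f=(\psi_A,\psi_s,f_h)$ of the span, of dimension $\mathsf d$, with $f_h$ uncorrelated with both. Let
$$
U=(Y,T,H)=\epsilon\sum_{i=1}^nf(z_i,X_i).
$$
Then $S$, and the rows $J_A$ and $J_s$ of $J$, are fixed linear functions of $U$.

The partial derivatives of $f$ in $z$, for $z$ off the exceptional spheres and $X$ in its support, span $\mathbb R^{\mathsf d}$. Indeed, a linear combination of the entries of $f$ with zero gradient is constant in $z$, and hence equals its conditional mean $0$. Choose points $(z^j,X^j)$ and coordinate vectors $\mathbf e^j$, $j\le\mathsf d$, such that the vectors $\partial_zf(z^j,X^j)\mathbf e^j$ are linearly independent. Near these points, $(z_1,\dots,z_{\mathsf d})\mapsto\sum_jf(z_j,X_j)$ is a submersion. So Lemma 2(i) applies to $U$, with $\varphi$ as in Theorem 1.

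*Step 3: a normal coordinate.* We split off a smooth part of the distribution, as is usual for limit theorems in total variation; see Bally and Caramellino [1]. Divide the indices into blocks $I_1,\dots,I_{\mathsf d}$ of sizes $n_j=n/\mathsf d+O(1)$.

The law of $(z,X)$ has a mixture component in which $z$ is uniform on a small cube around $z^j$, and $X$ is conditioned to a small ball around $X^j$. For $i\in I_j$ we can therefore write
$$
z_i=z_i^0+\Phi(\zeta_i)\mathbf e_i.
$$
Here $\Phi$ is the standard normal distribution function, and $\zeta_i$ is standard normal and independent of $(z_i^0,\mathbf e_i,X_i)$. In the cube component, $z_i^0$ is uniform on a face and $\mathbf e_i$ is $\mathbf e^j$ times the side length. Otherwise $\mathbf e_i=0$.

For $\omega\in\mathbb R^{\mathsf d}$, replace $\zeta_i$ by $\zeta_i+\omega_j/\sqrt{n_j}$ for $i\in I_j$. Denote the resulting quantities by $U(\omega)$, $\Psi(\vartheta,\omega)$, and so on. Let $\bar\zeta_j=n_j^{-1/2}\sum_{i\in I_j}\zeta_i$, and let $\zeta'$ be an independent standard normal vector. A normal sample mean is independent of the residuals. Hence the sample at $\omega=\zeta'-\bar\zeta$ has the same law as the original one, and we compute all estimators from this new sample.

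Let $B_n=\mathbb E\,\partial_\omega U(0)$. If the cubes and balls are small, then $B_n$ and $B_n^{-1}$ are bounded. Use $v=U(0)+B_n\omega$ as the variable in place of $\omega$. Given the original variables, its value $Z$ at $\omega=\zeta'-\bar\zeta$ is normal, with mean $U(0)-B_n\bar\zeta$ and covariance $B_nB_n^T$.

*Step 4: expansion.* For the original sample and $|\vartheta|\le\delta\sqrt n$, let
$$
\mathcal Z(\vartheta)=n\big\{\Psi'(\vartheta)-\Psi'(0)-\Lambda'(\epsilon\vartheta)+\Lambda'(0)\big\}.
$$
By the Marcinkiewicz–Zygmund inequality, $\|\mathcal Z(\vartheta)-\mathcal Z(\vartheta')\|_{L^p}\le K_p|\vartheta-\vartheta'|$ for every $p$. By Kolmogorov's continuity criterion, the supremum of $|\mathcal Z|$ over a centered ball of radius $a$ has $L^p$ norm at most $K_pa$. Summing over dyadic radii, we see that
$$
\eta=1+|U(0)|+|B_n\bar\zeta|+|J(0)|+\sqrt n\,|\partial_\omega U(0)-B_n|+\sup_\vartheta\frac{|\mathcal Z(\vartheta)|}{(1+|\vartheta|)^2}
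$$
has all moments bounded in $n$. So $\{\eta>L\}$ is negligible. Condition on the original variables, with $\eta\le L$.

Derivatives in $\omega$ involve only observations in the cubes, where $X$ is bounded and $\psi$ is $C^3$. Thus $\partial_\omega^2U=O(\epsilon)$, $\partial_\omega J=O(1)$ and $\partial_\vartheta^2\partial_\omega\Psi=O(\epsilon^2)$. It follows that $U(\omega)=v+O_2(\epsilon)$ and
$$
\Psi(\vartheta,\omega)=S(\omega)-\vartheta+\epsilon\big\{J(\omega)\vartheta+\tfrac12\Lambda''(0)[\vartheta,\vartheta]\big\}+O_1(\epsilon^2). \tag{A.6}
$$
To check the remainder, note that it vanishes at $\vartheta=0$, and that its $\vartheta$-derivative at $\omega=0$ is $\epsilon^2\mathcal Z(\vartheta)+O(\epsilon^2|\vartheta|^2)$. Its $\omega$-derivative is $O(\epsilon^2|\vartheta|^2)$, and its mixed derivative is $O(\epsilon^2|\vartheta|)$.

Write $u=(y,t,h)=U(\omega)$. By the contraction principle and the implicit function theorem, (3.1) has a unique solution $b(x,\omega)=S_b(\omega)+O_1(\epsilon)$ in a ball of radius $KL$.

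Let $p=(p_A,p_s)$ consist of the $A$- and $s$-components of the expression in braces in (A.6), at $\vartheta=(x,S_b)$. This is a fixed homogeneous quadratic polynomial $p(x,u)$, and $p_A$ is a gradient in $x$. Substitution in (A.6) gives
$$
\begin{aligned}
\Psi_A\big(x,b(x',\omega),\omega\big)&=y-x+\epsilon p_A(x,u)+O_1(\epsilon^2),\\
b_s(x,\omega)&=t+\epsilon p_s(x,u)+O_1(\epsilon^2),\\
(\tilde x,\tilde s)&=(y,t)+\epsilon p(y,u)+O_1(\epsilon^2).
\end{aligned} \tag{A.7}
$$

*Step 5: comparison.* The polynomial $\ell(x,u)=p(x,u)-p(0,u)$ is affine in $u$. Define $\Xi$ by (2.3), with $(-\nabla_xR_1,R_2)=\ell$. Put
$$
(\check y,\check t)=(y,t)+\epsilon p(0,u),\qquad(y^*,t^*)=(\check y,\check t)+\epsilon\{\ell(y,u)-\ell(y,(y,t,0))\}.
$$

By (A.7), the negative gradient of the criterion in (3.2), divided by $\gamma_1$, and the scale are jointly equal to
$$
(\check y-x,\ \check t)+\epsilon\,\ell(x,(\check y,\check t,h))+O_1(\epsilon^2).
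$$
In Lemma 1, let $G$ be the main part of this expression, with $h$ appended as a further component. Let $r$ be the remainder, with $x'=x$ in the first line of (A.7). Integrating along segments shows that (3.2) implies (A.1) with $j=2$. Apply Lemma 1 conditionally and take expectations. This gives
$$
d_{TV}\big(\sqrt n(A(V_n),s(V_n)),\ \Xi(\check Y,\check T,H)\big)\le K\epsilon^2+\pi_n', \tag{A.8}
$$
where $\pi_n'$ is the failure probability of $(\beta_n,V_n)$.

For the projection we use the following identity from Appendix B. For some constant $\tau_0$, with $\Delta=x-y$ and $u_0=(y,t,0)$,
$$
\ell(x,u_0)-\ell(y,u_0)=\Big(-\tfrac12\nabla_x\big\{\tau_0t|\Delta|^2+\tau_1\mathrm{tr}\Delta^3+\tau_2\mathrm{tr}(y\Delta^2)\big\},\ \ \tau_3|\Delta|^2+\tau_4\mathrm{tr}(y\Delta)\Big). \tag{A.9}
$$
Multiply (2.1), at $C=C_n$, by the positive factor $\frac n2(1+\epsilon\tau_0\tilde s)$. This does not change the minimizer. By (A.7) and (A.9), its negative gradient in $x$ and the rescaled scale (2.2) are jointly equal to
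$$
(\tilde x-x,\tilde s)+\epsilon\{\ell(x,u_0)-\ell(y,u_0)\}+O_1(\epsilon^2)=(y^*-x,\ t^*)+\epsilon\,\ell(x,(y^*,t^*,0))+O_1(\epsilon^2).
$$
By Lemma 1 again, the rescaled shape and scale of $\Pi_{\mathcal M}(C_n)$ are within $K\epsilon^2+\pi_n-\pi_n'$ of $\Xi(Y^*,T^*,0)$.

By Lemma 2, $(\check Y,\check T,H)$ satisfies the hypothesis of Theorem 1. So in (A.8) we may replace $H$ by $0$, at a cost $O(\epsilon^2)$.

Finally, $(y^*,t^*)-(\check y,\check t)$ is linear in $h$. Its contribution to the divergence in Lemma 2(ii) therefore vanishes when $h$ is integrated out. Thus $d_{TV}((\check Y,\check T),(Y^*,T^*))=O(\epsilon^2)$, and the triangle inequality completes the proof. ∎

We record one more consequence. Apply Lemma 1 with $F=\{|x|\le L\}$ and $G=(y+\epsilon p_A(y,u)-x,\,t,\,h)$, taking for $r_1$ the remainder of $\tilde x$ in (A.7) and $r_2=0$. This gives
$$
d_{TV}\big((\tilde x,H),\ (Y+\epsilon p_A(Y,U),H)\big)=O(\epsilon^2). \tag{A.10}
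$$

**Proof of Theorem 3.** Fix $n$, a divergence $D$ and a random element of $\mathcal B$, which we now call $Y'$. Let $\varepsilon_n$ be the supremum in the theorem plus $\sup_{\mathcal M}\pi_n+n^{-2}$. We show that $\varepsilon_n\ge c/n$, with $c>0$ independent of $D$ and $Y'$.

*The metric of the estimator.* Work at $\omega=0$, on the event $\Omega_n$ where Step 1 applies and $\eta\le L$. Let $Q_n(x)$ be the objective function of Example 2, or $\log\det V$ for Example 3, evaluated at $(x,b(x))$. Unless the estimator fails to be a $\delta$-solution, its rescaled shape minimizes $Q_n$ over $F$.

The gradient of $Q_n$ is $-\Psi_A(x,b(x))$ times a positive $C^1$ function. For M-estimators, this holds because the partial derivatives in $b$ vanish. For S-estimators, it follows by differentiating the constraint, since $\rho'=2\chi'$ and $w_2=kw_1$. Hence $Q_n$ is $C^2$, with unique minimizer $\tilde x$. Its Hessian there is a positive multiple of
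$$
\mathsf G_n=I-\epsilon\,\partial_x\ell_A(Y,U)+O(\epsilon^2\eta^N).
$$

Let $E_1,E_2\in\mathbb S_0$ vanish outside the upper left $2\times2$ block, where they equal $2^{-1/2}\begin{pmatrix}1&0\\0&-1\end{pmatrix}$ and $2^{-1/2}\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For a positive definite operator $\mathsf G$ on $\mathbb S_0$, put
$$
\varrho(\mathsf G)=\big(\langle E_1,\mathsf G^{-1}E_1\rangle/\langle E_2,\mathsf G^{-1}E_2\rangle\big)^{1/2}.
$$
Let $\varrho_n=\varrho(\mathsf G_n)$, which lies in $[3/4,4/3]$ on $\Omega_n$. Let $\varrho_D(A)$ be the value of $\varrho$ for the Hessian of $D$ at $(A,A)$.

Since $E_1^2=E_2^2$, formulas (B.1) and (B.2) give
$$
\sqrt n\log\varrho_n=\langle\mathbf c,H\rangle+o_P(1),\qquad\langle\mathbf c,f_h\rangle=-\frac{a_2}{2\gamma_1|z|^4}\big\{(z^TE_1z)^2-(z^TE_2z)^2\big\}.
$$
Here $\mathbf c\ne0$, because $w_2$ is not constant. By (A.10) and Lemma 2, $(\tilde x,H)$ converges in total variation to a pair of independent normal vectors. With $\tilde A=\epsilon\tilde x$, there is therefore $c>0$ such that, for large $n$ and all positive Borel functions $\phi$,
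$$
\mathbb E\big[(\log\varrho_n-\log\phi(\tilde A))^2;\ \Omega_n\big]\ge c/n. \tag{A.11}
$$

*Absolute continuity.* By (A.7), the map $v\mapsto\tilde x$ is a submersion for $|v|,\eta\le L$. After removing a negligible event from $\Omega_n$, the law $P_0$ of $\tilde A$ restricted to $\Omega_n$ is thus absolutely continuous. For $\mathcal M=\mathrm{PDS}(k)$, the projection of $Y'$ is $Y'$ itself. So the absolutely continuous part $P_0'$ of the law of $Y'$ is within $K\varepsilon_n$ of $P_0$, and the singular part has mass at most $K\varepsilon_n$.

*Structures that reveal the metric.* For $\varkappa\in\{4,1/4\}$, let $A(\mathcal M)$ be the union of the two families of hyperplanes
$$
M\langle A,E_1\rangle\in\mathbb Z\qquad\text{and}\qquad\varkappa M\langle A,E_2\rangle\in\mathbb Z.
$$
Let $M\to\infty$ with $n$ fixed. Let $\mathsf u_1/(2M)$ and $\mathsf u_2/(2\varkappa M)$ be the distances from an absolutely continuous random point to the two families. By the Riemann–Lebesgue lemma, $(\mathsf u_1,\mathsf u_2)$ becomes uniform on $[0,1]^2$ and independent of every fixed random variable.

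Consider a $C^2$ function with a unique minimum at this point and Hessian $\mathsf G$. Its minimum over family $i$, at distance $a$, exceeds the global minimum by $(1+o(1))\,a^2/(2\langle E_i,\mathsf G^{-1}E_i\rangle)$. So in the limit the first family is selected exactly when $\mathsf u_1/\mathsf u_2<\varrho(\mathsf G)/\varkappa$.

Let $\mathsf p(a)=\mathbb P(\mathsf u_1<a\mathsf u_2)$, which equals $a/2$ for $a\le1$. Record the selected shape on the event that the first family is selected, for $\varkappa=4$. For $\varkappa=1/4$, record it on the event that the second family is selected. The weak limits are
$$
P_\pm=\tfrac18\,\mathbb E\big[\varrho_n^{\pm1};\ \tilde A\in\cdot\,,\ \Omega_n\big]\qquad\text{and}\qquad P_\pm'=\mathsf p(\varrho_D^{\pm1}/4)\,P_0',
$$
for the estimator and the projection respectively. By lower semicontinuity, they differ by at most $K\varepsilon_n$ in variation.

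We have $P_\pm\le P_0/6$, whereas $P_\pm'\ge P_0'/4$ on $\{\varrho_D^{\pm1}>2\}$. Hence $P_0'(\varrho_D\notin[1/2,2])\le K\varepsilon_n$. Let $\phi$ be $\varrho_D$ truncated to $[1/2,2]$. Then
$$
\frac18\,\mathbb E\Big[\frac{\varrho_n}{\phi(\tilde A)}+\frac{\phi(\tilde A)}{\varrho_n};\ \Omega_n\Big]\le\int\phi^{-1}dP_+'+\int\phi\,dP_-'+K\varepsilon_n\le\frac14+K\varepsilon_n.
$$
Since $a+1/a-2\ge\log^2a$, the left side of (A.11) is at most $K\varepsilon_n$. ∎

**Proof of Theorem 4.** Take for $C_n$ the solution given by $\tilde\vartheta$, whose failure is negligible. The value $\Gamma(\Pi_{\mathcal M}(C))$ depends only on $A(C)$. By Theorem 2 and (A.10), it suffices to compare $Y+\epsilon p_A(Y,U)$ with $G+\epsilon\tau_5(G^2)_0$, where $(\cdot)_0$ denotes the traceless part.

Under $\varphi$, the vector $S_b$ is centered and independent of $y$. So the conditional mean of $p_A(0,u)$ given $y$ is a constant matrix. For $X=\mathbf x^T\otimes I_k$ the model is orthogonally equivariant. This traceless matrix therefore commutes with all orthogonal matrices, and is zero. By (B.2),
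$$
\mathbb E_\varphi[p_A(y,u)\mid y]=-\big(\lambda+\tfrac32\tau_1\big)(y^2)_0=\big(\tfrac32\tau_1-\tau_2\big)(y^2)_0.
$$

Let $\varphi_G$ be the density of $G$. The divergence of $(y^2)_0$ is an invariant linear form on $\mathbb S_0$, and so vanishes. Hence $\mathrm{tr}\,y^3$ is harmonic, and
$$
-\mathrm{div}\{(y^2)_0\varphi_G\}=\frac{\mathrm{tr}\,y^3}{2\sigma_1}\,\varphi_G.
$$
Furthermore, $\mathbb E\langle\psi_A,B\rangle^3=8\,\mathbb Ea_1^3\,\mathrm{tr}B^3/(k_3\gamma_1^3)$. So the Edgeworth polynomial of $Y$ is $\mathbb Ea_1^3\,\mathrm{tr}\,y^3/(6k_3\gamma_1^3\sigma_1^3)$. By Lemma 2, both laws are within $O(\epsilon^2)$ of $\{1+\epsilon\tau_5\,\mathrm{tr}\,y^3/(2\sigma_1)\}\varphi_G$. ∎

**Proof of Corollary 1.** By Appendix C, condition (C3) holds and $(\tau_1,\tau_2,\tau_5)=\lambda(-1/3,0,-1/6)$. The map $W\mapsto W^\lambda$ multiplies shapes by $\lambda$. It turns (2.1) into $\lambda^{-2}$ times the criterion for the normal case. It also turns $N_n$ into its normal counterpart with sample size $n/(\lambda^2\sigma_1)$.

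Rounding this sample size changes a normal variance by a factor $1+O(1/n)$, which costs $O(1/n)$ in total variation. The constraint $|A(W)|\le\delta$ matters only with exponentially small probability. Now apply Theorem 4 to both estimators. ∎

## B Derivation of $\tau_1,\dots,\tau_4$

Let $m_j(A)=z^TA^jz/|z|^2$, which is independent of $|z|$. Taylor expansion gives
$$
\rho(z^Te^{-A}z)=\rho(|z|^2)-a_1m_1+\tfrac12(a_1m_2+a_2m_1^2)-\tfrac16(a_1m_3+3a_2m_1m_2+a_3m_1^3)+\cdots, \tag{B.1}
$$
and likewise for $\chi$, with $c_j$ in place of $a_j$. For $A,B\in\mathbb S_0$, the moments of the uniform distribution on the sphere give $\mathbb Em_j(A)=\mathrm{tr}A^j/k$ and
$$
\mathbb E[m_1(A)m_1(B)]=\frac{2\,\mathrm{tr}AB}{k_2},\quad\mathbb E[m_2(A)m_1(B)]=\frac{2\,\mathrm{tr}A^2B}{k_2},\quad\mathbb E[m_1(A)^2m_1(B)]=\frac{8\,\mathrm{tr}A^2B}{k_3}.
$$
Up to a constant, $\mathbb E\rho(z^Te^{-A}z)/\gamma_1$ therefore has the cubic Taylor polynomial $\frac12\mathrm{tr}A^2+\frac12\tau_1\mathrm{tr}A^3$. The quadratic Taylor polynomial of $\mathbb E\chi(z^Te^{-A}z)/\gamma_0$ is $\tau_3\mathrm{tr}A^2$.

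Together with the definitions of $\gamma_0$ and $\alpha$, this shows that the diagonal blocks of $\Lambda'(0)$ equal minus the identity. The other blocks vanish by the symmetry $z\mapsto-z$, or because $\mathbb Em_1=0$.

Setting $h=0$ replaces each entry of $S$, $J_A$ and $J_s$ by its linear regression on $(y,t)$. By parity, $S_\beta$ becomes $0$. We have $\langle\psi_A,B\rangle=a_1m_1(B)/\gamma_1$, with variance $2\sigma_1|B|^2$. Its covariances with the relevant derivatives are
$$
\begin{aligned}
\mathrm{cov}\Big(\frac{a_1m_2(x)+a_2m_1(x)^2}{\gamma_1},\ \langle\psi_A,B\rangle\Big)&=2\sigma_1\lambda\,\mathrm{tr}(x^2B),\\
\mathrm{cov}\Big(-\frac{c_1m_1(x)}{\gamma_0},\ \langle\psi_A,B\rangle\Big)&=2\sigma_1(\tau_4-2\tau_3)\,\mathrm{tr}(xB).
\end{aligned}
$$
By orthogonal invariance, the terms that contain $t$ add a multiple of $t|x|^2$ to the criterion and nothing to the scale. Hence, for $u_0=(y,t,0)$ and some constant $\tau_0$,
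$$
\begin{aligned}
\ell_A(x,u_0)&=-\tfrac12\nabla_x\big\{\tau_0t|x|^2+\lambda\,\mathrm{tr}(yx^2)+\tau_1\mathrm{tr}\,x^3\big\},\\
\ell_s(x,u_0)&=\tau_3|x|^2+(\tau_4-2\tau_3)\,\mathrm{tr}(yx).
\end{aligned} \tag{B.2}
$$
Substituting $x=y+\Delta$ and subtracting the values at $\Delta=0$ gives (A.9).

## C Details for the examples

We keep $\beta_0=0$ and $\Sigma=I_k$.

**Remark 3.1.** By Step 1, outside a negligible event, $(n\gamma_1)^{-1}\sum\rho(d_i^2)$ has Hessian at least $0.9I$ in $A$ and gradient $O(\delta)$ on the $\delta$-neighborhood. At a root, the gradient is normal to the $C^2$ manifold $A(\mathcal M)$. Moving by $\Delta$ within the manifold thus increases the criterion by at least $(0.45-O(\delta))|\Delta|^2$, which gives (3.2).

**Example 1.** Conditions (C1)–(C3) are immediate with $\mu=2$. Fix $a>0$. Outside a negligible event, the empirical second moment matrix of $(z,\mathrm{vec}X)$ lies between $1-a$ and $1+a$ times its expectation. Any $(\beta,V)$ that does at least as well as $(0,I_k)$ then satisfies
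$$
\log\det V+(1-a)\,\mathrm{tr}\big\{V^{-1}(I_k+\mathbb E[X\beta\beta^TX^T])\big\}\le(1+a)k.
$$
This compact set shrinks to $(0,I_k)$ as $a\to0$. So a minimizer exists for every $\mathcal M$, and it is a $\delta$-solution.

**Example 2.** For $\rho=-2\log g$, integration by parts gives
$$
\mathbb E[a_1f(|z|^2)]=\mathbb E[kf(|z|^2)+2|z|^2f'(|z|^2)].
$$
Applying this to $1$, $w_1$ and $\chi$ gives $\mathbb E\chi=0$, $k\alpha=\mathbb E[w_1^2|z|^2]$ and $2\gamma_0=\mathbb E\chi^2$. Applying it to $a_1$, $a_2$, $a_1^2$ and $c_1$ gives
$$
\mathbb Ea_1^2=k_2\gamma_1,\quad\mathbb E[a_1a_2]=\mathbb E[(k+4)a_2+2a_3],\quad\mathbb Ea_1^3=k_3\gamma_1\lambda,\quad\mathbb E[a_1c_1]=2k_2\gamma_0\tau_3.
$$
Hence $\alpha,\gamma_0,\gamma_1>0$, $\sigma_1=1/\gamma_1$, $\tau_1=-\lambda/3$, $\tau_2=\tau_4=0$ and $\tau_5=-\lambda/6$.

For the Student distribution, the bounds in (C1) hold with $\mu=0$ for derivatives of every order, which also gives (C2). The variable $\mathsf b=|z|^2/(\nu+|z|^2)$ has the $\mathrm{Beta}(k/2,\nu/2)$ distribution, and $a_1=(\nu+k)\mathsf b$, $a_2=-(\nu+k)\mathsf b^2$. This yields (3.4).

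As in Step 1, outside a negligible event the criterion is larger on the boundary of the $\delta$-neighborhood than at $(0,I_k)$. It remains to show that its sublevel sets are connected. Following Kent and Tyler [11], let
$$
\Theta=\begin{pmatrix}\nu V+\beta\beta^T&\beta\\ \beta^T&1\end{pmatrix},\qquad\bar z_i=\begin{pmatrix}z_i\\1\end{pmatrix}.
$$
Up to a constant, the criterion equals the scale invariant function
$$
\frac{\nu+k}n\sum_{i=1}^n\log(\bar z_i^T\Theta^{-1}\bar z_i)+\log\det\Theta+(\nu-1)\log\Theta_{k+1,k+1}.
$$
For $\nu\ge1$ it is convex along each curve $a\mapsto\Theta^{1/2}e^{aB}\Theta^{1/2}$, since logarithms of sums of exponentials are convex. Any two positive definite matrices are joined by such a curve.

**Example 3.** Condition (C1) is immediate. For (C2), use $V^{-1/2}\mathbf r$ as the integration variable, so that the derivatives fall on the density. The functions in (C1) are constant outside a ball, so differentiation under the integral is allowed.

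We have $2\gamma_0=k\,\mathbb E[\rho_B'(|z|)|z|]>0$. The constants $\alpha$ and $\gamma_1$ are positive multiples of $\int_0^\infty(\rho_B'(a)a^j)'g(a^2)\,da$, for $j=k-1$ and $j=k+1$. These integrals are positive by integration by parts.

The consistency argument is in the spirit of Davies [7]. Let $B_a$ be the centered ball of radius $a$, and let $E_a=\{z:d(\beta,V)\le a\}$. Then
$$
\mathbb E\rho_B(d)-b_0=\mathbb E\int_0^\infty\rho_B'(a)\Big\{\int_{B_a\triangle E_a}\big|g(|z|^2)-g(a^2)\big|\,dz+g(a^2)\,\mathrm{vol}(B_a)\big(1-\sqrt{\det V}\big)\Big\}da.
$$
Take a sequence $(\beta,V)$ with $\limsup\det V\le1$ and $\limsup\mathbb E\rho_B(d)\le b_0$. Then $\det V\to1$, and the inner integral tends to $0$ in mean. Along a subsequence, the ellipsoid $E_a$ converges to $B_a$ for almost all $X$ and almost all $a$ with $\rho_B'(a)>0$. Thus $V\to I_k$ and $X\beta\to0$ almost surely, so that $\beta\to0$. Consequently, there is $c>0$ such that $\det V\le1+c$ and $\mathbb E\rho_B(d)\le b_0+c$ force $(\beta,V)$ into the $\delta$-neighborhood.

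The sets $\{(z,X):d\le a\}$ are defined by quadratic polynomials and form a Vapnik–Chervonenkis class. Outside an event of exponentially small probability, $n^{-1}\sum\rho_B(d_i)$ is therefore uniformly within any prescribed distance of its mean. The point $(0,(1+c)^{1/k}I_k)$ is then feasible for every $\mathcal M$, so a minimizer exists and lies in the $\delta$-neighborhood.

If (3.1) or (3.2) failed there, the constraint could be made strict without changing $\det V$. Shrinking $V$ within the cone would then reduce the determinant, which is impossible.

## References

1. V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22:2442–2485, 2016.
2. R. N. Bhattacharya and J. K. Ghosh. On the validity of the formal Edgeworth expansion. *Ann. Statist.*, 6:434–451, 1978.
3. R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, New York, 1976.
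4. A. Caplin and B. Nalebuff. Aggregation and imperfect competition: on the existence of equilibrium. *Econometrica*, 59:25–59, 1991.
5. H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25:573–578, 1954.
6. G. F. Cox. A generalized argmax theorem. arXiv:2209.08793.
7. P. L. Davies. Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. *Ann. Statist.*, 15:1269–1292, 1987.
8. B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.*, 3:1189–1242, 1975.
9. C. J. Geyer. On the asymptotics of constrained M-estimation. *Ann. Statist.*, 22:1993–2010, 1994.
10. M. Imaizumi and T. Otsu. Distributional approximation of M-estimators via Gaussian process maximizers. arXiv:2012.15678.
11. J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 19:2102–2119, 1991.
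12. H. P. Lopuhaä. Asymptotics of estimators for structured covariance matrices. arXiv:2407.01974, 2024. Later version presented at ICORS 2025.
13. H. P. Lopuhaä. Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices. arXiv:2511.05134, 2025.
14. H. P. Lopuhaä, V. Gares, and A. Ruiz-Gazen. S-estimation in linear models with structured covariance matrices. *Ann. Statist.*, 51:2415–2439, 2023.
15. R. J. McCann. A convexity principle for interacting gases. *Adv. Math.*, 128:153–179, 1997.
16. P. McCullagh. Local sufficiency. *Biometrika*, 71:233–244, 1984.
17. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.
18. Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. arXiv:2102.04923.
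19. A. Shapiro and M. W. Browne. Analysis of covariance structures under elliptical distributions. *J. Amer. Statist. Assoc.*, 82:1092–1097, 1987.
20. D. E. Tyler. Radial estimates and the test for sphericity. *Biometrika*, 69:429–436, 1982.
21. D. E. Tyler. Robustness and efficiency properties of scatter matrices. *Biometrika*, 70:411–420, 1983.
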